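\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ord}{\operatorname{ord}}

\title{Determining the Worst-Case Rank of Planar Polynomial\\ Dynamical Systems under a Common Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariance criterion of Liu, Zhan and Zhao inspects the Lie derivatives of a polynomial $p$ along a vector field $\fb$ up to an order called the rank, for which they asked for an expression. We prove that if $p$ and $\fb$ are planar and of degree at most $D$, the worst-case rank is exactly $2D^2-D+1$. More generally, for planar $p$ and $\fb$ of degrees at most $d$ and $\delta$, both the rank and the length of the chain of ideals of Lie derivatives are at most
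\[ d(d+\delta-1)+1-\sum_{k\ge1}\max(0,\,d-1-k\delta). \]
Explicit examples attain this bound when $d\le\delta+1$ or $\delta=1$. When $d\ge\delta+2$ it is strictly below the B\'ezout bound. We also find the exact worst-case rank $2\delta^2-\delta+2$ for linear templates in dimension three. In dimension $n$ we construct examples of degree $D>n$ and rank at least $n(D-n+1)^n$.
\end{abstract}

\section{Introduction}
A continuous invariant proves the safety of a dynamical system without solving its differential equations. Liu, Zhan and Zhao \cite{LZZ} showed that it is decidable whether a semi-algebraic set is a continuous invariant of a polynomial system, and that such invariants can be generated from templates.

\subsection{Motivation}
Their method reads the sign of a polynomial $p$ along a trajectory from the first nonzero Lie derivative of $p$. It terminates because the order of this derivative, when it exists, has a bound independent of the starting point. The least such bound is the \emph{rank} $\gamma_{p,\fb}$. It governs the number and the degrees of the polynomials passed to quantifier elimination.

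The proof of this fact in \cite{LZZ} uses the ascending chain condition and gives no estimate. Section~4 of that paper leaves open the problem of finding an expression for the rank. The algorithm uses instead the index $N_{p,\fb}\ge\gamma_{p,\fb}$ at which the ideals generated by the Lie derivatives stabilize. We ask for the best expression that depends only on the degrees and the dimension.

\subsection{Related Work}
Let $n$ be the dimension, $\deg p\le d$ and $\deg\fb\le\delta$. Bounds on the rank are known in other fields as multiplicity estimates. Nesterenko \cite{Nes} proved a bound of order $d^n$ for a fixed vector field, and Gabrielov \cite{Gab} proved one that is singly exponential in $n$. Binyamini \cite{Bin} improved both, obtaining $2^{n+1}(d+(n-1)\delta)^n$ for $d\ge n-1$. For $n=3$, Gabrielov, Jean and Risler \cite{GJR} proved the bound $d+2d(d+\delta-1)^2$. For $n=2$, the classical count of tangencies between a curve and a vector field gives the \emph{B\'ezout bound} $d(d+\delta-1)+1$; see \cite{Bru,Ris} for this method.

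Novikov and Yakovenko \cite{NY} gave a bound on $N_{p,\fb}$ that is doubly exponential in $n$. This index also underlies later decision procedures and proof calculi for invariance \cite{GS,PT}.

The general lower bounds known to us are $\binom{n+d}{n}-1$ and $d(1+\delta+\dots+\delta^{n-1})$, recalled in Example~\ref{ex:old}. For $n=2$ and $d=\delta=D$ they give only $D^2+D$, about half of the B\'ezout bound.

Two of our ideas have classical sources. Studying a finite scheme through the socle of its Artinian reduction is standard in work on the Cayley--Bacharach theorem \cite{DGO}. The cyclic symmetry in Section~\ref{sec:general} is modeled on Jouanolou's vector fields \cite{Jou}.

\subsection{Our Contribution}
For integers $d,\delta\ge1$, put
\begin{equation}\label{eq:B}
B(d,\delta)=d(d+\delta-1)+1-\sum_{k\ge1}\max(0,\,d-1-k\delta).
\end{equation}
\begin{enumerate}
\item For all $d\le\delta+1$, we construct a planar vector field of degree at most $\delta$ with a trajectory that meets the curve $x^d+y^d=1$ to order exactly $d(d+\delta-1)+1$.
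\item In the plane, we prove $\gamma_{p,\fb}\le N_{p,\fb}\le B(d,\delta)$ for all $d$ and $\delta$. Thus the B\'ezout bound is attained \emph{if and only if} $d\le\delta+1$. For fixed $\delta$, the coefficient of $d^2$ drops from $1$ to $1-1/(2\delta)$.
\item For $n=3$ and $d=1$, the worst-case rank is exactly $2\delta^2-\delta+2$. It follows that the bound of \cite{GJR} is asymptotically sharp for fixed $d$ and $\delta\to\infty$.
\item For $n,\delta\ge2$, $K\ge1$ and $d=K(\delta+n-1)$, we construct examples of rank at least $\delta^n\big(\binom{n+K}{n}-1\big)$. For $K=n$ and large $\delta$, this exceeds both lower bounds above by a factor exponential in $n$.
\end{enumerate}
We do not determine the planar worst case when $\delta\ge2$ and $d\ge\delta+2$, and we have no upper bound matching item~4.

\subsection{Paper Organization}
Section~\ref{sec:prelim} collects facts on ideals and Lie derivatives, and Section~\ref{sec:rank} states the problem. Section~\ref{sec:fund} proves the basic multiplicity estimate. Section~\ref{sec:plane} gives the extremal examples and the main result. Higher dimensions are treated in Section~\ref{sec:general}. Section~\ref{sec:case} applies the results to invariant checking, and Section~\ref{sec:con} concludes.

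\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomial Ideal Theory}
We need two classical facts about ideals in two variables.

\begin{lemma}\label{lm:gens}
Let $\OO$ be the local ring of $\CC^2$ at a point, with maximal ideal $\mm$. If an ideal $J\subseteq\OO$ contains a nonzero polynomial of degree at most $d$, then $\dim_\CC J/\mm J\le d+1$.
\end{lemma}
\begin{proof}
Let $r=\dim J/\mm J$, and assume $r\ge2$. As $\OO$ is regular of dimension two, $J$ has a minimal free resolution $0\to\OO^{r-1}\to\OO^r\to J\to0$. The matrix of the left map has entries in $\mm$. By the Hilbert--Burch theorem \cite[Theorem 20.15]{Eis}, $J$ is a multiple of the ideal of $(r-1)$-minors of this matrix. Hence $J\subseteq\mm^{r-1}$. A nonzero polynomial of degree at most $d$ is not in $\mm^{d+1}$, so $r-1\le d$.
\end{proof}

Let $R=\CC[u,v]$, and let $R_m$ be its space of forms of degree $m$.

\begin{lemma}\label{lm:binary}
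If $W\subsetneq R_m$ is a subspace whose elements have no common zero on the projective line, then $\dim(uW+vW)\ge\dim W+2$.
\end{lemma}
\begin{proof}
Let $W\subseteq R_m$ be any subspace of dimension $k\ge1$. An element of highest degree in $v$ shows that $vW\not\subseteq uW$. So $\dim(uW+vW)\ge k+1$.

We show by induction on $k$ that equality forces $W=gR_{k-1}$ for some form $g$. This is clear for $k=1$. For $k\ge2$, put $W'=\{F\in R_{m-1}\mid uF,vF\in W\}$. Then $uW\cap vW=uvW'$, so equality gives $\dim W'=k-1$. The subspace $uW'+vW'$ of $W$ has dimension at least $k$, so it equals $W$. By induction $W'=gR_{k-2}$, and hence $W=gR_{k-1}$.

If such a $W$ has no common zero, then $g$ is constant and $W=R_m$.
\end{proof}

\subsection{Trajectories and Lie Derivatives}
Consider $\dot\xx=\fb(\xx)$, where the components $f_1,\dots,f_n$ are polynomials of degree at most $\delta$. Complex coefficients and points are allowed in this subsection. The Lie derivative of a polynomial $q$ is
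\[ Lq=\sum_i f_i\,\frac{\partial q}{\partial x_i}, \]
so $\deg Lq\le\deg q+\delta-1$. If $\xx(t)$ is the solution with $\xx(0)=\xx_0$, then
\[ q(\xx(t))=\sum_{k\ge0}L^kq(\xx_0)\,\frac{t^k}{k!}. \]
The \emph{pointwise rank} $\gamma_{q,\fb}(\xx_0)$ is the order of this series, with value $\infty$ for the zero series. When $\fb$ and $\xx_0$ are fixed, we write it as $\ord q$. It is additive on products. If $1\le\ord q<\infty$, then $\ord Lq=\ord q-1$ and $\fb(\xx_0)\ne0$.

\section{Worst-Case Rank}\label{sec:rank}

\begin{definition}
For real $p\neq0$ and $\fb$, the \emph{rank} $\gamma_{p,\fb}$ is the largest finite value of $\gamma_{p,\fb}(\xx_0)$ over $\xx_0\in\RR^n$. The \emph{chain length} $N_{p,\fb}$ is the least $i$ with $L^{i+1}p\in\langle p,Lp,\dots,L^ip\rangle$.

We write $\rho_n(d,\delta)$ and $\nu_n(d,\delta)$ for the suprema of $\gamma_{p,\fb}$ and $N_{p,\fb}$, respectively, over all such $p$ and $\fb$ in $n$ variables with $\deg p\le d$ and $\deg\fb\le\delta$.
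\end{definition}

The ideal $\langle p,\dots,L^{N_{p,\fb}}p\rangle$ is closed under $L$. Therefore $\gamma_{p,\fb}\le N_{p,\fb}$, as shown in \cite{LZZ}, and $\rho_n\le\nu_n$. The chain length does not change when the coefficient field is extended. All extremal examples below have rational coefficients, as \cite{LZZ} requires.

\begin{example}\label{ex:old}
The following two lower bounds are folklore.
\begin{enumerate}
\item[(a)] Take $\dot x_i=(d+1)^{i-1}x_i$ and $\xx_0=(1,\dots,1)$. The monomials of degree at most $d$ become distinct exponentials, which are linearly independent. By linear algebra, some combination of them has finite order at least $\binom{n+d}{n}-1$.
\item[(b)] Take $\dot x_1=1$, $\dot x_{i+1}=x_i^\delta$ and $\xx_0=0$. Then $\ord x_n^d=d(1+\delta+\dots+\delta^{n-1})$.
\end{enumerate}
\end{example}

\section{Fundamental Results}\label{sec:fund}

\begin{theorem}[Planar Rank Theorem]\label{thm:rank}
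Let $p$ and $\fb$ be complex and planar, with $\deg p\le d$ and $\deg\fb\le\delta$, and let $\xx_0\in\CC^2$. If $\mu=\gamma_{p,\fb}(\xx_0)$ is finite, then $\mu\le B(d,\delta)$.
\end{theorem}

To prove this, we count the jets along the trajectory that are realized by polynomials of each degree. The operator $L$ turns a realized jet into one of lower order, at a cost of $\delta-1$ in degree. This forces socle elements at regular intervals, and each of them lowers the count.

For the next three lemmas, assume that $p$ is irreducible of degree exactly $d$ and that $\mu\ge2$. Put $e=\delta-1$ and $T=\CC[t]/(t^{\mu-1})$. Let $V_m\subseteq T$ consist of the truncations of $q(\xx(t))$ for $\deg q\le m$, with $V_{-1}=0$. Since $\fb(\xx_0)\ne0$, some polynomial of degree one has order one. So $V_m=T$ for large $m$. Define
\[ h(m)=\dim V_m-\dim V_{m-1},\qquad c(m)=\min\{c\ge0\mid t^cT\subseteq V_m\}. \]
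The function $c$ is nonincreasing, and $c(m)=0$ exactly when $V_m=T$. Moreover,
\begin{equation}\label{eq:sum}
\mu-1=\sum_{m\ge0}h(m).
\end{equation}

We next identify $h$ as a Hilbert function. Let $S=\CC[X_0,X_1,X_2]$, and let $\phi:S\to T$ substitute $(1,\xx(t))$ for $(X_0,X_1,X_2)$. Then $\phi(S_m)=V_m$. Let $I$ be the homogeneous ideal spanned by the forms that $\phi$ sends to zero.

Homogenize $p$ and $Lp$ to forms $P$ and $Q$ of degrees $d$ and $d+e$. Both lie in $I$. They are coprime, because $p$ is irreducible and $\ord Lp<\ord p$. So they have finitely many common projective zeros, one of which is $[1:\xx_0]$. Choose a linear form $\ell$ vanishing at none of them. Then $\eta=\phi(\ell)$ is a unit of $T$, and the graded algebra $A=S/(I+\langle\ell\rangle)$ satisfies
\begin{equation}\label{eq:A}
A_m\cong V_m/\eta V_{m-1},\qquad\dim A_m=h(m).
\end{equation}
Identify $S/\langle\ell\rangle$ with $R$, and write $A=R/J$. The images $\bar P,\bar Q\in J$ have no common projective zero. In particular $\bar P\ne0$ and $\bar P\nmid\bar Q$. Counting the multiples of $\bar P$, together with $\bar Q$, gives
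\begin{equation}\label{eq:start}
h(m)\le\min(m+1,d)\quad\text{for all }m,\qquad h(d+e)\le d-1.
\end{equation}
Let $s(m)$ be the dimension of the \emph{socle} $\{a\in A_m\mid A_1a=0\}$.

\begin{lemma}\label{lm:deriv}
If $m\ge d+2e$ and $c(m)>0$, then $c(m-e)>c(m)$.
\end{lemma}
\begin{proof}
Let $c=c(m-e)$, so $1\le c\le\mu-1$. For each $w$ with $c\le w\le\mu-2$ we have $t^w\in V_{m-e}$. Hence some $q$ of degree at most $m-e$ has order $w$. Then $Lq$ has degree at most $m$ and order $w-1$. Also, $L^2p$ has degree at most $m$ and order $\mu-2$.

So $V_m$ contains an element of each order from $c-1$ to $\mu-2$. These elements span $t^{c-1}T$, and therefore $c(m)\le c-1$.
\end{proof}

\begin{lemma}\label{lm:socle}
If $c(m-1)>c(m)$, then $s(m)\ge1$.
\end{lemma}
\begin{proof}
Put $\tau=t^{c(m-1)-1}$. Then $\tau T\subseteq V_m$. Since $\tau T=\CC\tau+t\tau T$, the minimality of $c(m-1)$ gives $\tau\notin V_{m-1}$. Choose $F\in S_m$ with $\phi(F)=\eta\tau$. By \eqref{eq:A}, its class in $A_m$ is nonzero. For each $i$, we have $\phi(X_iF)\in\eta\tau T\subseteq\eta V_m$. So $X_iF$ is zero in $A_{m+1}$.
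\end{proof}

\begin{lemma}\label{lm:drop}
If $m\ge d+e$ and $h(m+1)>0$, then $h(m+1)\le h(m)-1-s(m)$.
\end{lemma}
\begin{proof}
The space $W=\{F\in R_m\mid uF,vF\in J\}$ has dimension $m+1-h(m)+s(m)$. It contains all multiples of $\bar P$ and $\bar Q$ of degree $m$, so it has no common zero. It is not $R_m$, because $J_{m+1}\ne R_{m+1}$. Lemma~\ref{lm:binary} gives
\[ m+2-h(m+1)=\dim J_{m+1}\ge m+3-h(m)+s(m).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Set $B(0,\delta)=0$. The successive increments of $B(\cdot,\delta)$ are $B(1,\delta)=\delta+1$ and
\[ B(d+1,\delta)-B(d,\delta)=2d+\delta-\lfloor(d-1)/\delta\rfloor\qquad(d\ge1). \]
They are positive and increasing. Hence $B(\cdot,\delta)$ is increasing and superadditive, and $B(d,\delta)\ge d$. Since $\ord$ is additive, we may assume that $p$ is irreducible of degree $d$ and that $\mu\ge2$.

We claim that for every $j\ge0$,
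\begin{equation}\label{eq:claim}
h(d+e+j)\le\#\{k\mid 1\le k\le d-1-j,\ ke\ge j\}.
\end{equation}
Assume that $h(d+e+j)>0$, as otherwise there is nothing to prove. Then $c(m)>0$ for $m<d+e+j$. Since $A$ is generated in degree one, we also have $h(m)>0$ for $0\le m\le d+e+j$.

If $e=0$, Lemma~\ref{lm:deriv} forces $c(d)=0$. Thus $j=0$, and \eqref{eq:claim} follows from \eqref{eq:start}.

Now let $e\ge1$. For each $k\ge1$ with $ke<j$, Lemma~\ref{lm:deriv} gives $c(d+ke)>c(d+ke+e)$. By Lemma~\ref{lm:socle}, $s(m)\ge1$ for some $m$ in $(d+ke,\,d+ke+e]$. These intervals are disjoint and lie in $[d+e,\,d+e+j-1]$. Summing Lemma~\ref{lm:drop} over this range and using \eqref{eq:start}, we get
\[ h(d+e+j)\le d-1-j-\#\{k\ge1\mid ke<j\}. \]
This implies \eqref{eq:claim}.

Finally, use \eqref{eq:start} for the terms of \eqref{eq:sum} with $m<d+e$, and \eqref{eq:claim} for the others. A given $k\in\{1,\dots,d-1\}$ is counted for $\min(d-k,\,ke+1)$ values of $j$. Hence
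\begin{align*}
\mu-1&\le\frac{d(d+1)}2+de+\sum_{k=1}^{d-1}\min(d-k,\,ke+1)\\
&=\frac{d(d+1)}2+de+\sum_{k=1}^{d-1}\big(d-k-\max(0,\,d-1-k\delta)\big)\\
&=B(d,\delta)-1.\qedhere
\end{align*}
\end{proof}

\section{The Rank in the Planar Case}\label{sec:plane}

\subsection{Bounding the Chain Length}
The same bound holds for the number that the algorithm of \cite{LZZ} actually computes.

\begin{theorem}[Chain Theorem]\label{thm:chain}
For planar $p\ne0$ and $\fb$ with $\deg p\le d$ and $\deg\fb\le\delta$, we have $N_{p,\fb}\le B(d,\delta)$.
\end{theorem}
\begin{proof}
We work over $\CC$. Suppose $p=gq$ and $Lg=\kappa g$ for a polynomial $\kappa$. Then $L^ip=g\,(L+\kappa)^iq$, so
\[ \langle p,\dots,L^ip\rangle=g\,\langle q,\dots,L^iq\rangle \]
and $N_{p,\fb}=N_{q,\fb}$. We may therefore assume that no irreducible factor $g$ of $p$ divides $Lg$.

Let $J_i=\langle p,\dots,L^ip\rangle$ and $J_\infty=\bigcup_iJ_i$, and write $B=B(d,\delta)$. It suffices to prove $J_B\OO=J_\infty\OO$ for the local ring $\OO$ of each point $\xx_0\in\CC^2$.

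Suppose $\fb(\xx_0)\ne0$. If an irreducible factor $g$ of $p$ had infinite order, then $g$ and $Lg$ would both vanish on a nonconstant trajectory. They would have infinitely many common zeros, so $g\mid Lg$, which we excluded. Thus $\mu=\ord p$ is finite, and $\mu\le B$ by Theorem~\ref{thm:rank}. As $L^\mu p(\xx_0)\ne0$, we get $J_B\OO=\OO$.

Suppose $\fb(\xx_0)=0$. Then $L\OO\subseteq\mm$, so $L$ induces a linear map on $E=J_\infty\OO/\mm J_\infty\OO$. The iterates of the class of $p$ span $E$, so the first $\dim E$ of them already do. By Lemma~\ref{lm:gens}, $\dim E\le d+1$. Nakayama's lemma gives $J_d\OO=J_\infty\OO$, and $d\le B$.
\end{proof}

\subsection{Extremal Systems}
We start from a Hamiltonian field, for which the Fermat curve is invariant. We then add terms that place all the tangencies at one point.

\begin{theorem}[Extremal Systems]\label{thm:example}
Let $1\le d\le\delta+1$ and $M=d+\delta-1$. Let $a(y)$ be the sum of the terms of $(1-y)^M$ of degree at most $d-2$, and put
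\[ b(y)=\frac{(1-y)^M-a(y)}{y^{d-1}}+y\,a(y). \]
Then the vector field
\begin{equation}\label{eq:field}
\dot x=y^{d-1}+x\,a(y),\qquad\dot y=-x^{d-1}+b(y)
\end{equation}
has integer coefficients and degree at most $\delta$. Along its trajectory from $(0,1)$, the polynomial $p=x^d+y^d-1$ has order exactly $dM+1$, with a positive leading coefficient.
\end{theorem}
\begin{proof}
By the choice of $a$, the function $b$ is an integer polynomial of degree at most $\max(\delta,d-1)=\delta$. The other terms in \eqref{eq:field} have degree at most $d-1\le\delta$. The definition of $b$ says that
\[ (1-y^d)\,a(y)+y^{d-1}b(y)=(1-y)^M. \]
Consequently,
\begin{equation}\label{eq:key}
Lp=d\,\big(x^da(y)+y^{d-1}b(y)\big)=d\,a(y)\,p+d\,(1-y)^M.
\end{equation}
Along the trajectory, $x=t+O(t^2)$, and $p$ vanishes at $t=0$. Solving the linear equation \eqref{eq:key} with an integrating factor gives
\[ \ord p=M\ord(1-y)+1, \]
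where both sides may a priori be infinite. But $x^d=p+(1-y^d)$ has order $d$, so both are finite. Hence $\ord p>\ord(1-y)=\ord(1-y^d)$. The same identity for $x^d$ now gives $1-y=t^d/d+O(t^{d+1})$. By \eqref{eq:key},
\[ p=\frac{d^{\,1-M}}{dM+1}\,t^{dM+1}+O(t^{dM+2}).\qedhere \]
\end{proof}

\begin{theorem}[Main Result]\label{thm:main}
For all $d,\delta\ge1$,
\[ \rho_2(d,\delta)\le\nu_2(d,\delta)\le B(d,\delta). \]
Both inequalities are equalities if $d\le\delta+1$ or $\delta=1$. In particular:
\begin{enumerate}
\item $\rho_2(D,D)=\nu_2(D,D)=2D^2-D+1$ for every $D\ge1$;
\item $\rho_2(d,\delta)=d(d+\delta-1)+1$ if and only if $d\le\delta+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:chain}. The sum in \eqref{eq:B} vanishes exactly when $d\le\delta+1$, and then Theorem~\ref{thm:example} gives equality. For $\delta=1$ we have $B(d,1)=\binom{d+2}{2}-1$, which Example~\ref{ex:old}(a) attains.
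\end{proof}

\section{General Case}\label{sec:general}

\subsection{Linear Templates}

\begin{theorem}\label{thm:space}
For every $\delta\ge1$, we have $\rho_3(1,\delta)=2\delta^2-\delta+2$. For fixed $d$ and $\delta\to\infty$, we have $\rho_3(d,\delta)=(2d+o(1))\,\delta^2$.
\end{theorem}

The proof uses the following reduction.

\begin{lemma}\label{lm:reduce}
For all $n,\delta\ge1$, we have $\rho_{n+1}(1,\delta)=\rho_n(\delta,\delta)+1$.
\end{lemma}
\begin{proof}
``$\ge$'' Add a variable $z$ with $\dot z=p(\xx)$ and $z(0)=0$. Then $\ord z=\ord p+1$.

``$\le$'' Consider a polynomial of degree one with finite order $\mu\ge1$. After an affine change of coordinates, it is the variable $z$ in a system $\dot\xx=\fb(\xx,z)$, $\dot z=q(\xx,z)$. Let $\bar\xx(t)$ solve $\dot{\bar\xx}=\fb(\bar\xx,0)$ with $\bar\xx(0)=\xx(0)$. Since $z\equiv0\pmod{t^\mu}$, comparing Taylor coefficients gives $\xx\equiv\bar\xx\pmod{t^\mu}$. Thus $q(\bar\xx(t),0)\equiv\dot z\pmod{t^\mu}$, and this series has order $\mu-1$.
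\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
The first claim follows from Lemma~\ref{lm:reduce} and Theorem~\ref{thm:main}. Taking the $d$-th power of an extremal linear polynomial gives $\rho_3(d,\delta)\ge d(2\delta^2-\delta+2)$. By \cite{GJR}, $\rho_3(d,\delta)\le d+2d(d+\delta-1)^2$.
\end{proof}

\subsection{A Lower Bound in Every Dimension}
A cyclic symmetry lets us multiply the two effects in Example~\ref{ex:old}. It makes each free coefficient of the template raise the order by $\delta^n$ instead of by one.

\begin{theorem}\label{thm:general}
For $n,\delta\ge2$ and $K\ge1$,
\[ \rho_n\big(K(\delta+n-1),\,\delta\big)\ge\delta^n\left(\binom{n+K}{n}-1\right). \]
In particular, $\rho_n(D,D)\ge n(D-n+1)^n$ for $D>n$.
\end{theorem}

Put $w_i=1+\delta+\dots+\delta^{i-1}$ and $N=\delta^n$. Then $w_{i+1}=\delta w_i+1$ and $N=(\delta-1)w_n+1$. Let $a_i=-(K+1)^i$ for $1\le i<n$, and let $a_n=1$. Choose rational numbers $c_1,\dots,c_n$ with
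\[ c_1+\delta c_i-c_{i+1}=a_i\quad(i<n),\qquad c_1+(\delta-1)c_n=a_n. \]
This is possible: the first equations express $c_i$ as $w_ic_1$ plus a constant, and $c_1$ then has coefficient $N\ne0$ in the last one.

Consider the trajectory from the origin of the system
\begin{equation}\label{eq:tower}
\dot x_1=1+c_1x_1x_n^{\delta-1},\qquad
\dot x_i=x_{i-1}^\delta+c_ix_ix_n^{\delta-1}\quad(2\le i\le n),
\end{equation}
which has degree at most $\delta$. By induction, $x_i$ has order $w_i$ and a positive leading coefficient. Define
\[ z_i=\frac{x_1x_i^\delta}{x_{i+1}}\quad(1\le i<n),\qquad z_n=x_1x_n^{\delta-1}. \]
We need two lemmas about $\zz=(z_1,\dots,z_n)$.

\begin{lemma}\label{lm:sym}
Each $z_i(t)$ is a power series in $t^N$ with rational coefficients.
\end{lemma}
\begin{proof}
If $\zeta^N=1$, substitution shows that the functions $\zeta^{-w_i}x_i(\zeta t)$ also solve \eqref{eq:tower} from the origin. By uniqueness, $x_i(t)=t^{w_i}u_i(t^N)$ for rational power series $u_i$ with $u_i(0)\neq0$. The remaining power of $t$ in $z_i$ has exponent $1+\delta w_i-w_{i+1}=0$ for $i<n$, and exponent $N$ for $i=n$.
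\end{proof}

\begin{lemma}\label{lm:indep}
No nonzero polynomial of degree at most $K$ vanishes identically on $\zz(t)$.
\end{lemma}
\begin{proof}
For small $t>0$, all $x_i$ and $z_i$ are positive. Introduce a new time $\sigma$ by $d/d\sigma=x_1\,d/dt$, with $\sigma=0$ at one such $t$. Denote $d/d\sigma$ by a prime, and put $z_0=1$. Then \eqref{eq:tower} gives $x_i'/x_i=z_{i-1}+c_iz_n$, and so
\begin{equation}\label{eq:LV}
\begin{aligned}
z_i'/z_i&=1+\delta z_{i-1}-z_i+a_iz_n\qquad(1\le i<n),\\
z_n'/z_n&=1+(\delta-1)z_{n-1}+a_nz_n.
\end{aligned}
\end{equation}
Extend this solution of \eqref{eq:LV} to its maximal forward interval $[0,\sigma^*)$. It stays positive. By analyticity, any polynomial identity persists on the whole interval.

For $i<n$ we have $z_i'\le z_i(1+\delta z_{i-1}-z_i)$. By induction, $z_1,\dots,z_{n-1}$ are bounded. Since $z_n'\ge z_n^2$, the time $\sigma^*$ is finite, and $z_n\to\infty$ as $\sigma\to\sigma^*$.

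Put $Z(\sigma)=\int_0^\sigma z_n$. Integrating \eqref{eq:LV} gives $\log z_i=a_iZ+O(1)$ for every $i$, and in particular $Z\to\infty$. So a monomial $\zz^\alpha$ lies within constant factors of $\exp(Z\sum_ia_i\alpha_i)$. The integers $\sum_ia_i\alpha_i$ are distinct for distinct $\alpha\in\{0,\dots,K\}^n$, as repeated reduction modulo $K+1$ shows. Hence one term dominates in any nonzero combination of these monomials.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $r=\binom{n+K}{n}$. By linear algebra, there is a nonzero rational polynomial $F$ of degree at most $K$ such that the coefficients of $t^0,t^N,\dots,t^{(r-2)N}$ in $F(\zz(t))$ vanish. By Lemmas~\ref{lm:sym} and~\ref{lm:indep}, this series has finite order at least $(r-1)N$.

Let $G=x_2\cdots x_n$. Both $G$ and every $Gz_i$ are monomials in $\xx$ of degree at most $\delta+n-1$. So $p=G^KF(\zz)$ is a polynomial of degree at most $K(\delta+n-1)$, and its order is finite and at least $(r-1)N$. For the last claim, take $K=1$ and $\delta=D-n+1$.
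\end{proof}

Thus no bound of the form $C\cdot D^n$ holds with a constant $C$ independent of $n$. For $K=n$ and $\delta\to\infty$, both bounds of Example~\ref{ex:old} are at most $(\exp(n)+o(1))\,\delta^n$, whereas Theorem~\ref{thm:general} gives $\big(\binom{2n}{n}-1\big)\delta^n$.

\section{Case Study}\label{sec:case}

\subsection{Truncating the Invariance Criterion}
A set is a \emph{continuous invariant} for a domain $H$ and an initial set $\Xi\subseteq H$ if it contains $\Xi$ and no trajectory leaves it while staying in $H$. Put
\[ \pi_k(q)\ =\ \bigvee_{i=0}^{k}\Big(L^iq<0\ \wedge\bigwedge_{j<i}L^jq=0\Big). \]
This formula defines the same set for all $k\ge\gamma_{q,\fb}$. The Criterion Theorem of \cite{LZZ} can therefore be stated as follows. If $k\ge\gamma_{q,\fb}$ and $k\ge\gamma_{g,\fb}$, then $\{q\ge0\}$ is a continuous invariant for the domain $\{g\ge0\}$ if and only if it contains $\Xi$ and
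\begin{equation}\label{eq:crit}
\forall\xx.\ \big(q=0\wedge\pi_k(q)\big)\rightarrow\pi_k(g).
\end{equation}

\begin{corollary}
Consider planar problems with $\deg q,\deg g\le d$ and $\deg\fb\le\delta$. The criterion with $k=B(d,\delta)$ is correct for all of them. If $2\le d\le\delta+1$, no smaller $k$ has this property.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. For the second, take the field \eqref{eq:field}, the polynomial $q=-x^2-(y-1)^2$, and $\Xi=\{q\ge0\}=\{(0,1)\}$. At $(0,1)$, the polynomial $q$ has order two and a negative leading coefficient.

If $k\le1$, take $g=1$. Then \eqref{eq:crit} holds, but $\Xi$ is not invariant.

If $2\le k<B(d,\delta)$, take $g=1-x^d-y^d$. By Theorem~\ref{thm:example}, the trajectory leaves the domain at once, so $\Xi$ is a continuous invariant. But $g$ has order $B(d,\delta)$, so \eqref{eq:crit} fails at $(0,1)$.
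\end{proof}

The order $B(d,\delta)$ serves all instantiations of a planar template at once, without any ideal membership test. The table lists the worst-case planar ranks for small degrees. Entries without an inequality sign are exact.
\[
\begin{array}{c|ccccc}
 & d=1 & d=2 & d=3 & d=4 & d=5\\ \hline
\delta=1 & 2 & 5 & 9 & 14 & 20\\
\delta=2 & 3 & 7 & 13 & \le20 & \le29\\
\delta=3 & 4 & 9 & 16 & 25 & \le35\\
\delta=4 & 5 & 11 & 19 & 29 & 41
\end{array}
\]

\subsection{Quadratic Systems}
For $\delta=2$, the bound is $B(d,2)=\lceil3d^2/4\rceil+2d$. For $d=\delta=2$, the field \eqref{eq:field} is
\[ \dot x=x+y,\qquad\dot y=-x-3+4y-y^2. \]
The polynomial $p=x^2+y^2-1$ satisfies $Lp=2p+2(1-y)^3$. Along the trajectory from $(0,1)$, we have $p=t^7/28+O(t^8)$. So the first Lie derivative that detects the exit from the unit disc is $L^7p(0,1)=180$. No conic needs a higher one under any planar quadratic system.

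Adding $\dot z=x^2+y^2-1$ gives a quadratic system in $\RR^3$ whose trajectory from $(0,1,0)$ has $z=t^8/224+O(t^9)$. By Theorem~\ref{thm:space}, eight is the highest finite order of contact between a plane and a trajectory of such a system.

\section{Conclusions}\label{sec:con}
We determined the worst-case rank, and the worst-case length of the ideal chain, for planar systems with $d\le\delta+1$ or $\delta=1$. We showed that the B\'ezout bound is attained exactly when $d\le\delta+1$. We also determined the worst-case rank of linear templates in dimension three.

Two questions remain open. First, for fixed $\delta\ge2$ and large $d$, the planar worst case lies between $d^2/2$ and $(1-\frac1{2\delta}+o(1))\,d^2$, and we do not know the right constant. Second, $\liminf_{D\to\infty}\rho_n(D,D)/D^n$ equals $2$ for $n=2$ and is at least $n$ in general. We do not know whether it grows polynomially in $n$.

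\end{document}
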